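# Sparse Gaussian graphs: Clustering accuracy from one observation per category

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy

We observe $K$ categories. Category $k$ supplies $n_k\ge 1$ observations in $\mathbb R^p$. All observations are independent and follow the model

$$
\begin{aligned}
& x^k_1,\dots,x^k_{n_k}\sim \mathcal N\big(\mu^k,(\Omega^k)^{-1}\big),\qquad k\in[K], \qquad\qquad (1)\\
s.t.\quad & \Omega^k \text{ has graph } G_l \text{ whenever } u_{kl}=1,\\
& \boldsymbol U\in\{0,1\}^{K\times r}\text{ has one 1 in each row, and } G_1,\dots,G_r \text{ are distinct},\\
& sI\preceq\Omega^k\preceq\tau I,\qquad \|\mu^k\|_{\max}\le\rho,\\
& |\Omega^k_{ij}|\ge\lambda\ \text{ for every edge } ij \text{ of } \Omega^k .
\end{aligned}
$$

The membership $\boldsymbol U$, the number of groups and the graphs are unknown.

Hu [8] studies the centered model in which all categories of group $l$ have the same sparse precision matrix $\Theta^l$. The bound stated there becomes informative only when $\min_k n_k$ exceeds a multiple of $K^2r^2$. In (1), a group shares nothing but its graph. The edge weights, their signs, the diagonal and the mean are arbitrary in each category, so there can be more parameters than observed numbers.

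We show that one observation per category is enough when the union of the graphs has bounded degree and $s,\tau,\lambda,\rho$ are fixed. For balanced groups, $\mathrm{poly}(r)\log p$ categories determine all $r$ graphs in polynomial time, even if two graphs differ in a single edge. Each category is then classified with an error exponent that is optimal up to a constant factor.

**Notations**

1. $G(\Omega)=\{ij: i\ne j,\ \Omega_{ij}\neq0\}$: the graph of $\Omega$. Graphs are identified with their edge sets, and $G_*=\bigcup_l G_l$.
2. $I_l=\{k:u_{kl}=1\}$: the categories in group $l$. We assume $r\ge2$ and $|I_l|\ge wK$ for all $l$. Hence $w\le 1/2$ and $r\le 1/w$.
3. $\delta=\min_{l\ne l'}|G_l\triangle G_{l'}|\ge1$: the least number of edges in which two graphs differ.
4. $\hat G^k$: the graph assigned to category $k$. The misclassification rate is $MCR=K^{-1}\#\{k:\hat G^k\ne G(\Omega^k)\}$.
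5. $N_F[H]$: the endpoints of the edges in $H$, together with their neighbors in the graph $F$.
6. $|z|$: the Euclidean norm of a real or complex vector. Transposes involve no conjugation. The total variation of a complex measure $\nu$ is $\|\nu\|$.
7. $C,c,B,\gamma$: positive constants that depend only on $s,\tau,\lambda,\rho$ and a degree bound $d$. The values of $C$ and $c$ may change from line to line.

Our procedures know $d,s,\tau,\lambda,\rho,w$. Running time counts operations on real numbers and draws of standard Gaussians.

**Theorem 1.1.** *Suppose that (1) holds and that $G_*$ has maximum degree at most $d$. Let $\alpha\in(0,1/2)$ and*

$$K\ge w^{-C}\log(p/\alpha).$$

*There is a randomized algorithm with running time $(p\,w^{-1}\sum_k n_k)^{C}$ that outputs exactly $\{G_1,\dots,G_r\}$ on an event $\mathcal E$ of probability at least $1-\alpha$. Its assignments satisfy*

$$\mathbb P\big(\mathcal E,\ \hat G^k\neq G(\Omega^k)\big)\le r\,e^{-\gamma n_k\delta}\qquad\text{for every }k\in[K]. \tag{2}$$

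*Consequently, for every $\epsilon\in(0,1]$,*

$$\mathbb P(MCR\ge\epsilon)\le\alpha+\frac r\epsilon\exp\Big(-\gamma\,\delta\min_k n_k\Big).$$

In particular, if every $n_k=1$ and $\delta\ge\gamma^{-1}\log(Kr/\alpha)$, the whole membership is recovered with probability at least $1-2\alpha$. The exponent $C$ given by the proof is very large, and we make no claim of practical efficiency. Two groups with the same graph count as one group in (1).

**Earlier work.** We know of no earlier guarantee for $n_k=1$ that is polynomial in $r$ and needs neither separation nor initialization. This is so even for ordinary mixtures of sparse Gaussian graphical models, where parameters are constant within groups.

- Hao et al. [7] analyze such mixtures from a good starting point. Anandkumar et al. [1] treat discrete graphical models under rank conditions.
- Anderson et al. [2] cluster arbitrary centered Gaussians. They need total variation distances close to one, and their cost is triply exponential in a power of $1/w$.
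- Without graph structure, estimating a Gaussian mixture can require exponentially many samples in $r$ [11]. For spherical components at separation $o(\sqrt{\log r})$, it requires superpolynomially many [13].
- For weights that vary across categories, [5, 12] propose penalized clustering methods. Tran et al. [15] recover one common graph when $n_k>3d$. Zhang et al. [16] recover the union graph when the $\Omega^k$ are small random perturbations of one incoherent matrix.

The combinatorial part of our proof is borrowed from population recovery, where bit strings are observed through a known channel that acts independently on coordinates. Extending a list one coordinate at a time goes back to Dvir et al. [6]. Lemma 5 adapts the argument of De, Saks and Tang [4], which uses the filter of Lovett and Zhang [9]. Lemma 4 plays the role of the local inverse of Moitra and Saks [10].

In (1), the channel from a graph to an observation is unknown, differs between categories, and couples the edges. Lemmas 1 and 2 overcome this and are the main new ingredients. The series in Lemma 1 and its truncation by total degree come from Sherstov [14].

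*Proof of Theorem 1.1.* To each observation $x$ we attach independent standard Gaussian vectors $Z$ and $Z^e$ in $\mathbb R^p$, one $Z^e$ for each pair of nodes $e$. We put $y=x+\sigma Z$, where $\sigma$ is the constant in (3) below. A *statistic* is a function of $x$ and these vectors. The first two steps use only the first observation of each category, and a bar denotes the average over the $K$ categories.

1. We first find $G_*$. For each pair $e$ and each node set $S\supseteq e$ with $|S|\le4d+2$, take the statistic $\psi_{e,S}$ of Lemma 3(a) with accuracy $w/8$. There are at most $p^{C}$ of these, and each is bounded by $w^{-C}$. By Hoeffding's inequality, with probability at least $1-\alpha/2$ every $\bar\psi_{e,S}$ is within $w/8$ of its mean.

   On this event, if $S\supseteq N_{G_*}[e]$, then $\bar\psi_{e,S}\le w/4$ when $e\notin G_*$, and $\bar\psi_{e,S}\ge3w/4$ when $e\in G_*$. Declare $e$ absent if there is a set $V$ of at most $2d$ nodes such that

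   $$\bar\psi_{e,\,e\cup V\cup V'}<w/2\qquad\text{for all sets } V' \text{ of at most } 2d \text{ nodes}.$$

   If $e\notin G_*$, the neighbors of its endpoints form such a set $V$. If $e\in G_*$, those neighbors form a set $V'$ that defeats every $V$. So the rule returns $G_*$.

2. We next find the individual graphs. Order the edges of $G_*$ lexicographically as $e_1,e_2,\dots$, and put

   $$E_t=\{e_1,\dots,e_t\},\qquad \mathcal G_t=\{G_l\cap E_t:l\in[r]\},\qquad \mathcal G_0=\{\emptyset\}.$$

   The list $\mathcal L_t=\mathcal G_{t-1}\cup\{G\cup\{e_t\}:G\in\mathcal G_{t-1}\}$ contains $\mathcal G_t$ and has at most $2/w$ members. For $G\in\mathcal L_t$, let $\Psi_{t,G}$ be the statistic of Lemma 5 with accuracy $w/8$. It is bounded by $w^{-C}$. The mean of $\bar\Psi_{t,G}$ is within $w/8$ of the fraction of categories with $G(\Omega^k)\cap E_t=G$. That fraction is at least $w$ if $G\in\mathcal G_t$ and is zero otherwise.

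   The lists $\mathcal L_t$ are deterministic, so these are at most $pd/w$ fixed statistics. By Hoeffding's inequality, with probability at least $1-\alpha/2$ all their averages are within $w/8$ of their means. Then

   $$\mathcal G_t=\{G\in\mathcal L_t:\bar\Psi_{t,G}\ge w/2\}\qquad\text{for all }t.$$

   The algorithm applies this rule recursively. By induction on $t$ it computes exactly these lists, and the last one is $\{G_1,\dots,G_r\}$. Let $\mathcal E$ be the intersection of the events in steps 1 and 2.

3. Finally we classify. For two output graphs $G,G'$, sum the statistic $T_{G,G'}$ of Lemma 3(b) over the $n_k$ observations of category $k$. Let $\hat G^k$ be the graph whose sums against all the others are positive, and choose arbitrarily if there is none. By antisymmetry there is at most one such graph.

   If $k\in I_l$, then on $\mathcal E$ an error requires the sum of $T_{G_l,G_{l'}}$ to be nonpositive for some $l'\ne l$. Lemma 3(b) gives (2), and Markov's inequality gives the bound on $MCR$.

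The algorithm stops if step 1 returns a degree above $d$ or step 2 retains more than $1/w$ graphs. The running time then follows from Lemmas 3 and 5. ☐

When parameters are constant within groups, the same statistics estimate them. The components may overlap so much that individual categories cannot be classified reliably.

**Corollary 1.2.** *In the setting of Theorem 1.1, suppose that each group has a common mean and a common precision matrix $\Theta^l$. Let $\epsilon\in(0,1)$ and $K\ge(w\epsilon)^{-C}\log(p/\alpha)$. Then one can compute, in polynomial time, estimates with $\max_l\|\hat\Theta^l-\Theta^l\|_{\mathrm{op}}\le\epsilon$ with probability at least $1-2\alpha$.*

*Proof.* Apply Lemma 5 to the list $\{G_1,\dots,G_r\}$ with target $G_l$ and accuracy $\epsilon'=cw\epsilon$. Call the resulting statistic $\Psi_l$. Let $g(y)$ range over $1$, $\cos(v^Ty)$ and $\sin(v^Ty)$, where $v$ is a coordinate vector or a sum of two coordinate vectors. By Hoeffding's inequality, with probability at least $1-\alpha$ every average of $g(y)\Psi_l$ is within $2\epsilon'$ of $(|I_l|/K)\,\mathbb E_l\,g(y)$, where $\mathbb E_l$ is the expectation in group $l$.

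Put $\Sigma^l=(\Theta^l)^{-1}$. Dividing by the average for $g=1$ estimates

$$\big|\mathbb E_l\,e^{\sqrt{-1}\,v^Ty}\big|=\exp\big(-v^T(\Sigma^l+\sigma^2I)v/2\big)$$

within $C\epsilon'/w$. The right side is at least $e^{-2/s}$, so we obtain every entry of $\Sigma^l$ within $C\epsilon'/w$.

If $S$ consists of $i$ and its neighbors in $G_l$, then row $i$ of $\Theta^l$ is row $i$ of $(\Sigma^l_{SS})^{-1}$, padded with zeros. These submatrices have bounded size and eigenvalues in $[1/\tau,1/s]$. Inverting their estimates gives entrywise error $C\epsilon'/w$. Every row and column of the error has at most $d+1$ nonzero entries, so the claim follows for small $c$. ☐

The bound on the degree of the union can be removed if the graphs differ in logarithmically many edges and running time is ignored. The estimator uses pairwise tests, in the manner of Birgé [3].

**Theorem 1.3.** *Suppose that (1) holds and that each $G_l$ has maximum degree at most $d$, with no condition on $G_*$. Let $\alpha\in(0,1/2)$. If*

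$$\delta\ge C\log(1/w)\qquad\text{and}\qquad K\ge Cw^{-2}\log\frac{p}{w\alpha},$$

*then an exhaustive search outputs $\{G_1,\dots,G_r\}$ on an event $\mathcal E$ of probability at least $1-\alpha$, and its assignments satisfy (2).*

*Proof.* All graphs in this proof have maximum degree at most $d$. Let $T^k_{G,G'}$ be the statistic of Lemma 3(b) on the first observation of category $k$. Put $\eta=w^2/(40B)$ and $D_0=\lceil(2/\gamma)\log(e/\eta)\rceil$. By assumption, $\delta\ge4D_0$.

Call a pair $(G,I)$ with $I\subseteq[K]$ *certified* if $|I|\ge wK$ and the following hold for every $G'\ne G$, with $D=|G\triangle G'|$:

- (i) $\sum_{k\in I}T^k_{G,G'}>|I|D/4$;
- (ii) if $D\ge D_0$, fewer than $\eta K$ categories $k\in I$ have $T^k_{G,G'}\le0$.

1. The true pairs are certified. Fix $l$ and $G'$. By Lemma 3(b), condition (i) fails for $(G_l,I_l)$ with probability at most $e^{-\gamma wKD}$. With $m=\lceil\eta K\rceil$, condition (ii) fails with probability at most

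   $$\binom Km e^{-\gamma Dm}\le(e/\eta)^me^{-\gamma Dm}\le e^{-\gamma\eta KD/2}.$$

   At most $p^{2D}$ graphs are at distance $D$ from $G_l$. Summing over $l$ and $D$ shows that all $(G_l,I_l)$ are certified on an event $\mathcal E$ of probability at least $1-\alpha$. We work on $\mathcal E$.

2. Every certified pair $(G,I)$ is close to a true one. If $|G\triangle G_l|\ge D_0$, antisymmetry and (ii) for both pairs give $|I\cap I_l|<2\eta K$. Since $2r\eta K\le wK/(20B)<|I|$, some $G_l$ is at distance less than $D_0$ from $G$. This $l$ is unique, and $|I\setminus I_l|\le wK/(20B)$.

   The certified graphs therefore form $r$ classes. The classes can be read from the data, because distances are below $2D_0$ within a class and above $2D_0$ between classes.

3. In each class, output a certified pair with the largest $|I|$. Then $|I|\ge|I_l|$, so $|I\triangle I_l|\le wK/(10B)$. If $D=|G\triangle G_l|$ were positive, we would have

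   $$\sum_{k\in I}T^k_{G_l,G}>\frac{wKD}{4}-BD\,\frac{wK}{10B}>0 .$$

   This contradicts (i) for $(G,I)$. Hence $G=G_l$.

Classifying as in step 3 of Theorem 1.1 gives (2). ☐

The next result gives four limits. The exponent $n_k\delta$ has the right order. Consistent classification needs $n_k\delta\gtrsim\log r$. The power of $1/w$ in Theorem 1.1 must grow as $\lambda\to0$. The lower bound on edge strength cannot be dropped.

**Theorem 1.4.** *Let $\tau-s\ge2\lambda$, which is necessary for (1) to allow an edge. Put $\theta=(s+\tau)/2$ and $w=1/(2r)$. The following statements hold already for zero means and $G_*$ a matching.*

*(a) Let $\delta$ be even, $p\ge r\delta$ and $K\ge2r$. For every estimator and every $k$, some instance of (1) has*

$$\mathbb P\big(\hat G^k\ne G(\Omega^k)\big)\ge\max\Big\{\tfrac14e^{-Cn_k\delta},\ 1-\frac{Cn_k\delta+\log2}{\log r}\Big\}.$$

*This holds even if the graphs and all other memberships are revealed.*

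*(b) Let $\lambda\le\theta/2$, $r=2^{h-1}$, $p\ge2h$, and $n_k=1$ for all $k$. If*

$$8r\log(20r)\le K\le\tfrac1{50}(2r)^{2\log_2(\theta/\lambda)},$$

*then every estimator of $\{G_1,\dots,G_r\}$ fails with probability at least $1/3$ on some instance of (1).*

*(c) Drop the last line of (1), and let $n_k=1$. For every even $p$, no test of whether $G(\Omega^k)$ is empty or a given perfect matching has both worst-case error probabilities below $1/2$.*

*Proof.* For a matching $M$ with adjacency matrix $A_M$, put $\Theta_M=\theta I+\lambda A_M$. This matrix satisfies the constraints of (1).

(a) Take $r$ matchings with $\delta/2$ edges each, on disjoint node sets. Divide the other $K-1$ categories evenly among the matrices $\Theta_M$, and let category $k$ have any one of them. The $r$ resulting laws have pairwise Kullback–Leibler divergence at most $Cn_k\delta$. The two bounds are the Bretagnolle–Huber and Fano inequalities.

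(b) Fix $h$ disjoint edges. Give each category an independent matrix $\Theta_M$, where $M$ is a uniform even subset of these edges under one hypothesis and a uniform odd subset under the other. Under either hypothesis, some group has fewer than $K/(2r)$ members with probability at most $re^{-K/(8r)}\le1/20$.

Let $p_0,p_1$ be the bivariate densities without and with an edge. Put $\bar p=(p_0+p_1)/2$ and $u=(p_0-p_1)/(p_0+p_1)$. On the $2h$ relevant nodes, one observation has density $\bar p^{\otimes h}(1\pm u^{\otimes h})$. Moreover,

$$\int u^2\bar p\le\int(\sqrt{p_0}-\sqrt{p_1})^2\le KL(p_0\|p_1)=-\tfrac12\log(1-\lambda^2/\theta^2)\le\lambda^2/\theta^2 .$$

For $|t|\le1$ we have $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$. So the squared Hellinger distance for one category is at most $2(\lambda/\theta)^{2h}$, and the total variation distance for $K$ categories is at most $\sqrt{2K(\lambda/\theta)^{2h}}\le1/5$. The worst-case error is therefore at least $2/5-1/20>1/3$.

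(c) Put $m_\pm=(s^{-1}\pm\tau^{-1})/2$. Independently for each matched pair, draw a uniform angle $\phi$ and use the covariance block

$$(m_++m_-\cos\phi)I_2\qquad\text{or}\qquad m_+I_2+m_-\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},$$

according to the hypothesis. The graph is empty in the first case and is almost surely the matching in the second. At $\xi\in\mathbb R^2$, the two quadratic forms are $|\xi|^2(m_++m_-\cos\phi)$ and $|\xi|^2(m_++m_-\cos(\phi-2\arg\xi))$. They have the same law, so the two mixtures have the same characteristic function. ☐

We do not know whether the conclusion of Theorem 1.3 can be reached in time polynomial in both $p$ and $1/w$.

**Auxiliary lemmas.**

Fix the constants

$$A=\tau+\frac{16\tau^2}{\lambda},\qquad \sigma^2=\min\Big\{\frac1{12A},\ \frac{\lambda}{4\tau^2},\ \frac1s\Big\}. \tag{3}$$

Lemmas 1 and 2 hold in any dimension and share the following setting. The graph $F$ has maximum degree at most $4d+1$. We are given $H\subseteq F$, a pattern $a\in\{0,1\}^H$ and an accuracy $\epsilon\in(0,1/2]$. We put

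$$S=N_F[H],\qquad L=|H|+\log(1/\epsilon),$$

so that $|S|\le CL$. A symmetric matrix $\Omega$ is *admissible* if its eigenvalues lie in $[s/2,\tau]$, $G(\Omega)\subseteq F$, and $|\Omega_e|\notin(\lambda/4,3\lambda/4)$ for all $e\in H$. Let $\chi(\Omega)=1$ if $\mathbf 1\{|\Omega_e|>\lambda/2\}=a_e$ for every $e\in H$, and let $\chi(\Omega)=0$ otherwise.

Lemma 1 constructs one linear operator that approximately preserves the Gaussian densities with the pattern and removes the others.

**Lemma 1.** *There is a complex measure $\nu$, not depending on $\Omega$, with $\|\nu\|\le e^{CL}$. It is supported on complex vectors $z$ that vanish outside the endpoints of $H$ and satisfy $|z|^2\le CL$. For every admissible $\Omega$, the function $f(x)=\exp(-x^T\Omega x/2)$ satisfies*

$$\Big|\int f(x+z)\,\nu(dz)-\chi(\Omega)f(x)\Big|\le\epsilon\,e^{A|x_S|^2}f(x)\qquad\text{for all real }x. \tag{4}$$

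*On entire functions, $\nu$ acts as a differential operator at $0$ of order at most $CL$, whose coefficients can be computed in time $e^{CL}$.*

*Proof.* If $H$ is empty, take the unit mass at $0$. Otherwise we treat one edge, then an induced matching, then a general $H$.

1. For $e=ij$, let $v_e$ have entry $1$ at $i$, entry $\sqrt{-1}$ at $j$, and zeros elsewhere. For complex $t$ and $x$,

   $$\frac{f(x+tv_e)}{f(x)}=e^{-t\beta_e-t^2\zeta_e/2},\qquad \beta_e=v_e^T\Omega x,\qquad \zeta_e=\Omega_{ii}-\Omega_{jj}+2\sqrt{-1}\,\Omega_{ij}.$$

   The unknown diagonal affects only the real part of $\zeta_e$, while the edge determines the imaginary part. Let

   $$\Gamma=\big\{\zeta:\ |\mathrm{Re}\,\zeta|,|\mathrm{Im}\,\zeta|\le2\tau+2\lambda,\ \ |\mathrm{Im}\,\zeta|\notin(3\lambda/4,5\lambda/4)\big\}.$$

   This set is a union of three disjoint closed rectangles and has connected complement. The closed disc of radius $\lambda/4$ about $\zeta_e$ lies in the middle rectangle if $|\Omega_e|\le\lambda/4$, and in an outer rectangle otherwise.

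   By Runge's theorem, there is a polynomial $P$, depending only on $\tau$ and $\lambda$, with $|P+1|\le0.1$ on the middle rectangle and $|P-1|\le0.1$ on the outer ones. Then $|1-P^2|\le1/4$ on $\Gamma$. Taking the sign $+$ if $a_e=1$ and $-$ if $a_e=0$, define

   $$q_{e,0}=\frac{1\pm P}2,\qquad q_{e,j}=\pm\frac12\binom{2j}{j}4^{-j}P\,(1-P^2)^j\quad(j\ge1).$$

   We have $|q_{e,j}|\le2\cdot4^{-j}$ on $\Gamma$. By the binomial series for $(1-u)^{-1/2}$, the sum $\sum_jq_{e,j}$ is constant on each rectangle. On the disc about $\zeta_e$ it equals the indicator $\chi_e$ that $e$ follows the pattern. The degree of $q_{e,j}$ is at most $C(j+1)$, and the absolute values of its coefficients sum to at most $C^{j+1}$.

   We now turn polynomials into measures. Let $\nu_m$ represent the functional that takes $(-2)^mm!$ times the coefficient of $t^{2m}$. By Cauchy's formula on the circle $|t|^2=m$, we can choose it with $\|\nu_m\|\le2^m$. For $m=0$ it is the unit mass at $0$. For $q(\zeta)=\sum_mc_m\zeta^m$, put $\nu_q=\sum_mc_m\nu_m$. Expanding the exponential gives

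   $$\int e^{-t\beta-t^2\zeta/2}\,\nu_q(dt)=\sum_{m\ge0}\frac{(-2\beta^2)^m}{(2m)!}\,q^{(m)}(\zeta).$$

   Cauchy's estimates and the inequality $m!/(2m)!\le1/(2^mm!)$ then give

   $$\Big|\int e^{-t\beta-t^2\zeta/2}\,\nu_q(dt)\Big|\le e^{4|\beta|^2/\lambda}\max_{|\zeta'-\zeta|\le\lambda/4}|q(\zeta')|. \tag{5}$$

   Let $\varphi_{e,j}$ be this integral for $q=q_{e,j}$, $\beta=\beta_e$ and $\zeta=\zeta_e$. Apply (5) to $q_{e,j}$, and also to the partial sums of $\sum_jq_{e,j}$ minus the constant $\chi_e$. We obtain

   $$|\varphi_{e,j}|\le2\cdot4^{-j}e^{4|\beta_e|^2/\lambda},\qquad\sum_{j\ge0}\varphi_{e,j}=\chi_e. \tag{6}$$

   The sum does not depend on $\beta_e$, which is what allows operators for different edges to be composed.

2. Let $H$ be an induced matching of $F$: its edges are disjoint, and no edge of $F$ joins two of them. Then $v_e^T\Omega v_{e'}=0$ for distinct $e,e'\in H$, so

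   $$f\Big(x+\sum_{e\in H}t_ev_e\Big)=f(x)\prod_{e\in H}e^{-t_e\beta_e-t_e^2\zeta_e/2}.$$

   Put $h=|H|$ and $J=\lceil2h+\log_2(1/\epsilon)\rceil$. Let $\nu$ be the image under $t\mapsto\sum_et_ev_e$ of the measure

   $$\sum_{(j_e):\ \sum_ej_e\le J}\ \bigotimes_{e\in H}\nu_{q_{e,j_e}} .$$

   There are at most $2^{J+h}$ terms. Each has total variation at most $C^{J+h}$ and is supported on $|t|^2\le C(J+h)$.

   The omitted indices satisfy

   $$\sum_{\sum_e j_e>J}2^h4^{-\sum_ej_e}\le2^h2^{-J}\sum_{(j_e)}2^{-\sum_ej_e}=4^h2^{-J}\le\epsilon .$$

   The rows of $\Omega$ at the endpoints of $H$ are supported on $S$, so $\sum_e|\beta_e|^2\le2\tau^2|x_S|^2$. With (6), this yields, for all *complex* $x$,

   $$\Big|\int f(x+z)\,\nu(dz)-\chi(\Omega)f(x)\Big|\le\epsilon\,e^{(8\tau^2/\lambda)|x_S|^2}|f(x)|. \tag{7}$$

3. Greedy coloring partitions any $H\subseteq F$ into at most $2(4d+1)^2+1$ induced matchings of $F$. We prove (4) by induction on the number of parts. The case of one part follows from (7).

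   Write $H=H'\cup H''$, where $H''$ is the last part, and write $\chi=\chi'\chi''$ accordingly. Let $\nu'$ satisfy (4) for $H'$ with accuracy $\epsilon/2$, with $\|\nu'\|\le e^{C'L}$ and support in $|z'|^2\le C'L$. Let $\nu''$ satisfy (7) for $H''$ with accuracy

   $$\epsilon''=\tfrac12\,\epsilon\,e^{-(A+1)C'L}.$$

   Set $\nu=\nu'*\nu''$. For real $x$ and $z'$ in the support of $\nu'$,

   $$|f(x+z')|\le f(x)\,e^{\tau|z'||x_S|+\tau|z'|^2/2}\le f(x)\,e^{\tau|x_S|^2+\tau|z'|^2}.$$

   Apply (7) at the point $x+z'$, use $|x_S+z'|^2\le2|x_S|^2+2|z'|^2$, and integrate over $z'$. This gives

   $$\Big|\int f(x+z)\,\nu(dz)-\chi''\int f(x+z')\,\nu'(dz')\Big|\le\epsilon''e^{C'L}e^{A|x_S|^2+AC'L}f(x)=\frac\epsilon2\,e^{A|x_S|^2}f(x).$$

   Together with the bound for $\nu'$, this proves (4). Since $\log(1/\epsilon'')\le CL$, the bounds on support and total variation persist with a larger constant. The number of induction steps depends only on $d$.

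Each $\nu_m$ acts as a multiple of a derivative at $0$, and convolution multiplies differential operators. Thus $\nu$ acts as an operator of order $O(L)$ in at most $2|H|$ variables. It has $e^{O(L)}$ coefficients, which the construction computes in time $e^{O(L)}$. ☐

The operator can be applied to a single observation by adding noise and reweighting with a function of that noise.

**Lemma 2.** *There is a function $\Phi(x,Z)$, bounded by $e^{CL}$ and computable in time $e^{CL}$, with the following property. Let $x\sim\mathcal N(\mu,\Omega^{-1})$ with $\Omega$ admissible and $\|\mu\|_{\max}\le\rho$. Let $Z$ be an independent standard Gaussian vector and $y=x+\sigma Z$. Then, for every measurable $g$ with $|g|\le1$,*

$$\big|\mathbb E[g(y)\Phi]-\chi(\Omega)\,\mathbb E g(y)\big|\le\epsilon .$$

*Proof.* By the chi-square tail bound, we can choose $R^2=CL$ so that $\mathbb P(|y_S|>R)\le\epsilon/3$ for all such $\mu$ and $\Omega$. Put $\tilde g(y)=g(y)\mathbf 1\{|y_S|\le R\}$. Take $\nu$ from Lemma 1 with an accuracy $\epsilon'$ to be chosen. With $\phi_\sigma$ the density of $\sigma Z$, define

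$$W(Z)=\int\frac{\phi_\sigma(\sigma Z+z)}{\phi_\sigma(\sigma Z)}\,\nu(dz)=\int\exp\Big(-\frac{z^TZ}{\sigma}-\frac{z^Tz}{2\sigma^2}\Big)\nu(dz).$$

Let $f$ now denote the density of $x$. The identity

$$\int f(x)\,\phi_\sigma(y-x+z)\,dx=\int f(x+z)\,\phi_\sigma(y-x)\,dx$$

holds for real $z$ by substitution. It holds for complex $z$ because both sides are entire. Since $\nu$ has compact support, Fubini's theorem gives

$$\mathbb E[\tilde g(y)W(Z)]=\mathbb E\Big[\tilde g(y)\int\frac{f(x+z)}{f(x)}\,\nu(dz)\Big].$$

When $|y_S|\le R$, we have $|x_S-\mu_S|^2\le3(R^2+\sigma^2|Z_S|^2+\rho^2|S|)$. Apply (4) at $x-\mu$ and use $3A\sigma^2\le1/4$. Then

$$\big|\mathbb E[\tilde g(y)W]-\chi(\Omega)\,\mathbb E\tilde g(y)\big|\le\epsilon'\,e^{3A(R^2+\rho^2|S|)}\,2^{|S|/2}.$$

This is at most $\epsilon/3$ for a choice of $\epsilon'$ with $\log(1/\epsilon')\le CL$.

The integrand defining $W$ has second absolute moment $e^{|z|^2/\sigma^2}$. By Minkowski's inequality, $\mathbb E|W|^2\le V$ for some $V=e^{CL}$. Let $\Phi$ be $\mathbf 1\{|y_S|\le R\}\,\mathrm{Re}\,W$, clipped to $[-3V/\epsilon,3V/\epsilon]$. Clipping changes the expectation by at most $\epsilon/3$, and the three errors add up to $\epsilon$.

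Finally, $W$ is a combination of $e^{O(L)}$ Hermite polynomials in $Z$, with coefficients supplied by Lemma 1. This gives the running time. ☐

From now on, $x$ is an observation from model (1) with precision matrix $\Omega$, and $y=x+\sigma Z$. The next statistics depend on $x$ only through $y$, so they can be placed inside the function $g$ of Lemma 2.

**Lemma 3.** *(a) Let $e$ be a pair of nodes, $S\supseteq e$ a node set with $|S|\le4d+2$, and $\epsilon\in(0,1/2]$. There is a function $\psi_{e,S}(y_S,Z^e)$, bounded by $\epsilon^{-C}$ and computable in time $\epsilon^{-C}$, such that*

$$\big|\mathbb E\psi_{e,S}-\mathbf 1\{e\in G(\Omega)\}\big|\le\epsilon\qquad\text{whenever }S\supseteq N_{G(\Omega)}[e].$$

*(b) Let $F$ have maximum degree at most $2d$, let $G,G'\subseteq F$, and let $D=|G\triangle G'|\ge1$. With $\psi_e=\psi_{e,N_F[e]}$ at accuracy $1/8$, put*

$$T^F_{G,G'}=\sum_{e\in G\setminus G'}(\psi_e-\tfrac12)-\sum_{e\in G'\setminus G}(\psi_e-\tfrac12).$$

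*We omit the superscript when $F=G\cup G'$. Then $T^F_{G',G}=-T^F_{G,G'}$ and $|T^F_{G,G'}|\le BD$, where $B\ge1$. Consider $N$ independent observations, possibly with different parameters, whose graphs are contained in $F$ and agree with $G$ on $G\triangle G'$. For a constant $\gamma\in(0,1]$, the sum over these observations satisfies*

$$\mathbb P\Big(\sum T^F_{G,G'}\le ND/4\Big)\le e^{-\gamma ND}.$$

*Proof.* (a) Apply Lemma 2 in dimension $|S|$, with the complete graph on $S$, $H=\{e\}$ and $a_e=1$. Use $y_S$ as the observation and $Z^e_S$ as the added noise. This defines $\psi_{e,S}$.

Let $\Sigma=\Omega^{-1}$. If $S\supseteq N_{G(\Omega)}[e]$, the Schur complement formula gives $((\Sigma_{SS})^{-1})_e=\Omega_e$. The precision matrix $(\Sigma_{SS}+\sigma^2I)^{-1}$ of $y_S$ has eigenvalues in $[s/2,\tau]$. It is within $\sigma^2\tau^2\le\lambda/4$ of $(\Sigma_{SS})^{-1}$ in operator norm. So it is admissible, with $\chi=\mathbf 1\{e\in G(\Omega)\}$. Take $g=1$ in Lemma 2.

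(b) Antisymmetry and boundedness are immediate. Write $T$ for the statistic on one observation. By (a), $\mathbb ET\ge3D/8$.

Decompose $y=y'+\xi$ into independent Gaussian vectors, with $\xi\sim\mathcal N(0,I/(2\tau))$ and $\mathrm{Cov}(y')\preceq(2/s)I$. At most $CD$ coordinates enter $T$, and each enters at most $C$ summands. Given $y'$, the statistic $T$ is therefore a function of at most $CD$ independent variables, the $\xi_i$ and the $Z^e$, with differences bounded by $C$.

Each summand of $\mathbb E[T\mid y']$ is a bounded function convolved with a Gaussian density, so its partial derivatives are bounded by $C$. Hence $\mathbb E[T\mid y']$ is $C\sqrt D$-Lipschitz in $y'$. The bounded differences inequality and Gaussian concentration together give

$$\mathbb E\,e^{t(T-\mathbb ET)}\le e^{Ct^2D}\qquad\text{for all real }t.$$

Multiply over the $N$ observations and apply Chernoff's bound. ☐

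**Lemma 4.** *For integers $m\ge6$ and $D_0\ge1$, there is a polynomial $q$ of degree $h=(m^3+1)D_0$ such that*

$$q(0)=1,\qquad q(1)=\dots=q(D_0)=0,\qquad|q(D)|\le e^{3D/m}\ \text{ for all integers }D\ge0 .$$

*Moreover, $q(D)=\sum_{j=0}^hb_j\binom Dj$ with $|b_j|\le3^j$.*

*Proof.* Let $\mathcal T$ be the Chebyshev polynomial of degree $n=m^3D_0$, and put

$$q(D)=\prod_{i=1}^{D_0}\Big(1-\frac Di\Big)\cdot\frac{\mathcal T\big(1-2(D-D_0)/(m^4D_0)\big)}{\mathcal T(1+2m^{-4})}.$$

The values at $0,\dots,D_0$ are as claimed. For $D>D_0$ we bound the three factors:

- The product has absolute value at most $D^{D_0}/D_0!\le m^{D_0}e^{D/m}$.
- For $u\ge0$ we have $|\mathcal T(1-2u)|\le\max\{1,(4u)^n\}\le e^{2nu}$. So the numerator is at most $e^{2D/m}$ in absolute value.
- The denominator is at least $\frac12(1+2m^{-2})^n\ge\frac12e^{mD_0}$.

Since $2(me^{-m})^{D_0}\le1$, we get $|q(D)|\le e^{3D/m}$. Newton's formula gives $b_j=\sum_{i}(-1)^{j-i}\binom jiq(i)$, so $|b_j|\le(1+e^{1/2})^j\le3^j$. ☐

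The last lemma isolates one graph from a list. Its cost is polynomial in the length of the list, however close the graphs are.

**Lemma 5.** *Let $G_*$ have maximum degree at most $d$, and let $E\subseteq G_*$. Let $\mathcal L$ be a list of at most $R$ subsets of $E$, let $G\in\mathcal L$, and let $\epsilon\in(0,1/2]$. There is a statistic $\Psi$, bounded by $(R/\epsilon)^C$ and computable in time $(pR/\epsilon)^C$, with the following property. If $G(\Omega)\subseteq G_*$ and $G(\Omega)\cap E\in\mathcal L$, then for every measurable $g$ with $|g|\le1$,*

$$\big|\mathbb E[g(y)\Psi]-\mathbf 1\{G(\Omega)\cap E=G\}\,\mathbb Eg(y)\big|\le\epsilon .$$

*Proof.* Put $m=\lceil6/\gamma\rceil$ and $D_0=\lceil(2/\gamma)\log(2R/\epsilon)\rceil$. Take $q$, $h$ and $b_j$ from Lemma 4, and put $D_1=\lceil mh\log(3m)\rceil$. Then $D_0\le h\le D_1\le C\log(R/\epsilon)$.

1. We cancel the nearby graphs. Let $\mathcal H$ consist of the sets $H$ with $|H|\le h$ such that $H\subseteq G\triangle G'$ for some $G'\in\mathcal L$ with $|G\triangle G'|\le D_1$. Then $|\mathcal H|\le R\,2^{D_1}$. For $G'\in\mathcal L$, define

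   $$Q(G')=\sum_{H\in\mathcal H}b_{|H|}\,\mathbf 1\{H\subseteq G\triangle G'\},\qquad D=|G\triangle G'| .$$

   If $D\le D_1$, every subset of $G\triangle G'$ with at most $h$ elements belongs to $\mathcal H$, so $Q(G')=q(D)$. If $D>D_1$, then

   $$|Q(G')|\le\sum_{j\le h}\frac{(3D)^j}{j!}\le(3m)^he^{D/m}\le e^{2D/m}.$$

   Therefore

   $$Q(G)=1,\qquad Q(G')=0\ \text{ if }1\le D\le D_0,\qquad|Q(G')|\le e^{\gamma D/2}\ \text{ for all }G'\in\mathcal L. \tag{8}$$

2. We filter out the distant graphs. Define

   $$\Xi=\prod_{G''\in\mathcal L:\ |G\triangle G''|>D_0}\mathbf 1\big\{T^{G_*}_{G,G''}>0\big\}.$$

   From now on let $G'=G(\Omega)\cap E$ and $D=|G\triangle G'|$. Lemma 3(b) with $N=1$ gives

   $$\mathbb P(\Xi=0)\le Re^{-\gamma D_0}\le\epsilon/2\ \text{ if }G'=G,\qquad\mathbb P(\Xi=1)\le e^{-\gamma D}\ \text{ if }D>D_0. \tag{9}$$

3. We combine the two. For $H\in\mathcal H$, let $\Phi_H$ be the function of Lemma 2 with $F=G_*$, pattern $a_e=\mathbf 1\{e\notin G\}$, and accuracy $\epsilon/(2\cdot3^h|\mathcal H|)$. For this pattern, $\chi(\Omega)=\mathbf 1\{H\subseteq G\triangle G'\}$. Set

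   $$\Psi=\Xi\sum_{H\in\mathcal H}b_{|H|}\,\Phi_H .$$

   Every use of Lemma 2 has $L\le C\log(R/\epsilon)$, which gives the bounds on size and running time.

   The filter $\Xi$ depends only on $y$ and the vectors $Z^e$, and these vectors are independent of $(x,Z)$. Condition on them and apply Lemma 2 to the function $g\,\Xi$. Summing over $H$ gives

   $$\big|\mathbb E[g(y)\Psi]-Q(G')\,\mathbb E[g(y)\Xi]\big|\le\epsilon/2 .$$

   We evaluate $Q(G')\,\mathbb E[g(y)\Xi]$ by (8) and (9). If $G'=G$, it is within $\epsilon/2$ of $\mathbb Eg(y)$. If $1\le D\le D_0$, it is zero. If $D>D_0$, its absolute value is at most $e^{-\gamma D/2}\le\epsilon/2$. This proves the lemma. ☐
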